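# Empirical Bayes Estimation in the Exponential Family by Polynomial Projection

Claude

*Autonomous unpublished manuscript*

**Abstract:** Consider empirical Bayes estimation of the natural parameter of a continuous exponential family, with the prior supported in a known compact interval. For three classes of families, Gupta and Li (2001) stated that a regret of $O(n^{-1}(\ln n)^7(\ln\ln n)^2)$ is attainable, and $O(n^{-1}(\ln n)^6(\ln\ln n)^3)$ for the class with bounded sample space. We give a short proof, under their hypotheses and with smaller logarithmic factors. Our estimator is the truncated logarithmic derivative of a piecewise polynomial projection estimate. It replaces their kernel estimator, which with its printed tuning does not always attain the first rate. We also give a short proof of their $1/n$ lower bound.

*AMS Subject classification:* Primary 62C12, 62G05.

*Key words and phrases:* Empirical Bayes; exponential family; Markov's inequality; orthogonal projection; regret.

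## 1 Introduction

Given $\theta$, let $X$ have density
$$f(x|\theta)=c(\theta)e^{\theta x}h(x),\qquad -\infty\le a<x<b\le\infty,$$
where $h$ is bounded away from zero on compact subsets of $(a,b)$. Write $\Omega_0$ for the natural parameter space. Fix $\theta_1<\theta_2$ with $[\theta_1,\theta_2]\subset\Omega_0$, and let $\mathcal G$ be the class of all priors on $[\theta_1,\theta_2]$. For $G\in\mathcal G$ put
$$\alpha_G(x)=\int c(\theta)e^{\theta x}\,dG(\theta).$$
The marginal density of $X$ is $f_G=\alpha_Gh$. Under squared error loss the Bayes estimator is $\phi_G=\alpha_G'/\alpha_G\in[\theta_1,\theta_2]$.

An empirical Bayes estimator $\phi_n(x)$ may also use independent past observations $X_1,\dots,X_n$ from $f_G$. Since $\phi_G$ is a conditional mean, the regret of $\phi_n$ is
$$R(\phi_n,G)-R(\phi_G,G)=E\int(\phi_n-\phi_G)^2f_G\,dx. \tag{1}$$

The approach goes back to Robbins (1956). Rates for this problem were obtained by Lin (1975) and Singh (1979) with kernels, and by Pensky (1998) with wavelets. Gupta and Li (2001) let the order of the kernels grow with $n$ and treated the following cases. Monotonicity is required only near the endpoint in question, and positive limits are finite.

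- **Case I.** $(a,b)=\mathbb R$, and $h$ decreases to $0$ in both tails.
- **Case II.** $(a,b)=(0,\infty)$. At $0$, $h$ decreases to $0$ or has a positive limit. At $\infty$, it increases to $\infty$ or has a positive limit.
- **Case III.** $(a,b)=(0,1)$. At each endpoint, $h$ decreases to $0$ or has a positive limit.

Their main result (Theorem 3.1 and Corollary 3.1 there) gives an estimator whose regret, uniformly over $\mathcal G$, is stated to be
$$O\Big(\frac{(\ln n)^7(\ln\ln n)^2}{n}\Big)\ \text{ in Cases I and II},\qquad O\Big(\frac{(\ln n)^6(\ln\ln n)^3}{n}\Big)\ \text{ in Case III}. \tag{2}$$

We prove that (2) is attained under the same hypotheses, by a different estimator. Some change is unavoidable, because Example 4 shows that their estimator misses (2) in Case II. Our argument has three steps. A projection onto $m\sim\ln n/\ln\ln n$ polynomials has variance of order $m/n$. Differentiation multiplies this by $m^4$. Only $O(\ln n)$ unit intervals matter.

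Section 2 contains the lower bound, and Section 3 the estimator and its rate. Examples are in Section 4, the deferred proofs in Section 5, and the comparison with earlier work in Section 6. Throughout, $n\ge3$ and $T=|\theta_1|\vee|\theta_2|$. The letter $C$ denotes constants that do not depend on $n$ or $G$.

## 2 Lower Bound for the Regret

Under a degenerate prior the Bayes risk is zero, so a parametric two-point argument suffices. Let $s=(\theta_1+\theta_2)/2$ and $\epsilon=(\theta_2-\theta_1)/(4\sqrt{n+1})$. Under the point masses at $s\pm\epsilon$, let $p_\pm$ be the joint densities of $(X_1,\dots,X_n,X)$, and let $r_\pm$ be the regrets of $\phi_n$. These regrets are mean squared errors.

Since $\ln c$ is smooth in the interior of $\Omega_0$,
$$\int\sqrt{p_+p_-}=\Big(\frac{\sqrt{c(s+\epsilon)c(s-\epsilon)}}{c(s)}\Big)^{n+1}\ge e^{-C(n+1)\epsilon^2},$$
and the right side is a positive constant. Multiply the inequality $2\epsilon\le|\phi_n-s-\epsilon|+|\phi_n-s+\epsilon|$ by $\sqrt{p_+p_-}$ and integrate. The Cauchy–Schwarz inequality gives $2\epsilon\int\sqrt{p_+p_-}\le\sqrt{r_+}+\sqrt{r_-}$. This proves Theorem 2.1 of Gupta and Li, without their assumption that $h'$ exists.

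**Theorem 2.1.** *For $\theta_1<\theta_2$ there is $l>0$ such that*
$$\inf_{\phi_n}\sup_{G\in\mathcal G}[R(\phi_n,G)-R(\phi_G,G)]\ge l/n .$$

## 3 A Projection Estimator and Its Rate

One property of $h$ replaces the three cases. For fixed $\ell,\kappa\in(0,1]$, say that **(H)** holds at $x$ if
$$x\text{ lies in an interval }W_x\subset(a,b)\text{ of length }\ell\text{ on which }h\ge\kappa h(x).$$

To check this in Cases I, II and III, let $W_x$ have length $1/4$, start at $x$, and point toward $0$, $+\infty$ and $1/2$ respectively. Near an infinite endpoint, $h$ is either nondecreasing in that direction or between two positive constants. Near a finite endpoint, $h(x)$ is bounded, and $h\ge\min\{h(x),c_0\}$ on $W_x$ for a fixed $c_0>0$. So (H) holds outside a compact interval $K\subset(a,b)$. It holds everywhere if $h$ is bounded above on $K$.

### 3.1 Construction of the Estimator

Let $m$ be the least integer with $m!\ge n$, so that $m\sim\ln n/\ln\ln n$. Let $\mathcal P_m$ be the space of polynomials of degree less than $m$, and write $\|g\|_S^2=\int_Sg^2h\,dx$.

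A *cell* is a bounded interval $I\subset(a,b)$. With it we associate the larger interval $J=(I+[-1,1])\cap(a,b)$. Choose a basis $e_1,\dots,e_m$ of $\mathcal P_m$ that is orthonormal for $\|\cdot\|_J$, and set
$$\hat p=\sum_{i=1}^m\hat a_ie_i,\qquad \hat a_i=\frac1n\sum_{j=1}^ne_i(X_j)\,1\{X_j\in J\}.$$
For $x\in I$ define
$$\phi_n(x)=\Big(\frac{\hat p'(x)}{\hat p(x)}\vee\theta_1\Big)\wedge\theta_2, \tag{3}$$
with $\phi_n(x)=\theta_1$ if $\hat p(x)=0$. Using (3) on each nonempty *unit cell* $[k,k+1)\cap(a,b)$, $k\in\mathbb Z$, defines $\phi_n$ on all of $(a,b)$.

### 3.2 Rate of Convergence

Write $D(S)=E\int_S(\phi_n-\phi_G)^2f_G\,dx$ for the part of the regret (1) that comes from $S$. We need three lemmas, which are proved in Section 5. The first is a weighted Markov inequality.

**Lemma 3.1.** *If (H) holds at every point of a cell $I$, then for all $p\in\mathcal P_m$*
$$\|p'\|_I^2\le\kappa^{-1}\ell^{-2}m^4\,\|p\|_J^2 .$$

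Call a positive function $g$ *$B$-regular* on $J$ if $\sup_Jg\le B\inf_Jg$ and there is $q\in\mathcal P_m$ with
$$|g-q|+|g'-q'|\le Bg/\sqrt n\quad\text{on }J. \tag{4}$$

**Lemma 3.2.** *Let $g(x)=\int e^{\theta x}d\nu(\theta)$, where $\nu$ is a nonzero finite measure on $[-\tau,\tau]$. If $\tau(1\vee|J|)\le\Lambda$, then $g$ is $B$-regular on $J$ with $B=e^{\Lambda+2\Lambda^2}$.*

**Lemma 3.3.** *Suppose that $\|p'\|_I^2\le Mm^4\|p\|_J^2$ for all $p\in\mathcal P_m$, and that $\alpha_G$ is $B$-regular on $J$. Then $D(I)\le Cm^5/n$, where $C$ depends only on $M$, $B$ and $T$.*

Now let (H) hold everywhere. For a unit cell $|J|\le3$, so Lemma 3.2 applies to $\alpha_G$ with $\Lambda=3T$. By Lemmas 3.1 and 3.3, every unit cell contributes at most $Cm^5/n$. If $(a,b)$ is bounded, there are finitely many cells and we are done.

In general, suppose that $\theta_1-\eta$ and $\theta_2+\eta$ belong to $\Omega_0$ for some $\eta>0$. Then
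$$Ee^{\eta|X|}\le\max_{\theta_1\le\theta\le\theta_2}\Big\{\frac{c(\theta)}{c(\theta+\eta)}+\frac{c(\theta)}{c(\theta-\eta)}\Big\}<\infty .$$
Hence $P(|X|\ge N)\le C/n$ for $N=\lceil\eta^{-1}\ln n\rceil$. Since $|\phi_n-\phi_G|\le2T$, the regret is at most $2N\cdot Cm^5/n+4T^2C/n$. This proves the following theorem.

**Theorem 3.1.** *Let (H) hold at every point of $(a,b)$, and let $[\theta_1,\theta_2]$ lie in the interior of $\Omega_0$. Then the estimator (3) on unit cells satisfies*
$$\sup_{G\in\mathcal G}[R(\phi_n,G)-R(\phi_G,G)]=O\Big(\frac{(\ln n)^6}{n(\ln\ln n)^5}\Big).$$
*If $(a,b)$ is bounded, the rate is $O\big(n^{-1}(\ln n/\ln\ln n)^5\big)$.*

This covers every family to which the argument of Gupta and Li applies. The proof of their Lemma 3.3 uses both that $h$ is bounded above on compact sets and that $[\theta_1,\theta_2]$ is interior to $\Omega_0$. Their theorem lists neither assumption, so we remove both in Section 5, using the same three lemmas.

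**Theorem 3.2.** *Let the family belong to Case I, II or III, and let $[\theta_1,\theta_2]\subset\Omega_0$.*

*(i) If $[\theta_1,\theta_2]$ is interior to $\Omega_0$, as it always is in Case III, then the conclusions of Theorem 3.1 hold.*

*(ii) In Cases I and II, without that assumption, a version of (3) with longer cells in the tails has regret $O\big(n^{-1}(\ln n)^7(\ln\ln n)^{-5}\big)$, uniformly over $\mathcal G$.*

*In particular, the rates (2) are attained in all three cases.*

## 4 Examples

**Example 1.** (*Normal, gamma and a discontinuous family.*) Take $h(x)=e^{-x^2/2}$ on $\mathbb R$, or $h(x)=x^{s-1}$ on $(0,\infty)$ with $s\ge1$, or $h(x)=\lceil x\rceil$ on $(0,\infty)$. In each instance (H) holds and $\Omega_0$ is open. Theorem 3.1 gives the rate $n^{-1}(\ln n)^6(\ln\ln n)^{-5}$ for any $[\theta_1,\theta_2]\subset\Omega_0$. The same holds for $h(x)=2+\sin x$ on $(0,\infty)$, which belongs to none of the three cases.

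**Example 2.** (*Truncated exponential.*) For $h=1$ on $(0,1)$ there is a single cell. The estimator is the truncated logarithmic derivative of a Legendre series density estimate, and its rate is $n^{-1}(\ln n/\ln\ln n)^5$.

**Example 3.** (*A closed parameter space.*) For $h(x)=e^{-|x|}/(1+x^2)$ on $\mathbb R$ we have $\Omega_0=[-1,1]$. Theorem 3.2(ii) applies with $[\theta_1,\theta_2]=\Omega_0$, although $X$ may then have a Cauchy-type tail.

**Example 4.** (*The kernel estimator with its printed tuning.*) This example is not used in the proofs. Take $h=1$ on $(0,\infty)$, which is in Case II. Let $[\theta_1,\theta_2]=[-3,-1]$, and let $G$ be the point mass at $-2$. Then $\alpha=\alpha_G(x)=2e^{-2x}$.

The estimator of Gupta and Li truncates $\psi_n/\alpha_n$ to $[-3,-1]$, where
$$\alpha_n(x)=\frac1{nu}\sum_jK_0\Big(\frac{X_j-x}u\Big),\qquad \psi_n(x)=\frac1{nu^2}\sum_jK_1\Big(\frac{X_j-x}u\Big).$$
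Here $u=1/\ln\ln n$ for large $n$. The kernel $K_i$ is the polynomial on $[0,1]$ of degree $v\sim\ln n/\ln\ln\ln n$ with $\int_0^1K_iq=q^{(i)}(0)$ for all $q$ of degree at most $v$. Expansion in Legendre polynomials gives
$$\int K_0^2=(v+1)^2,\qquad\int K_1^2=\tfrac13[v(v+1)(v+2)]^2,\qquad |K_i|\le(v+1)^4 .$$

The following estimates are uniform in $0<x\le\frac14\ln n$, where $n\alpha\ge\sqrt n$. By Taylor's formula and Chebyshev's inequality, $\alpha_n/\alpha\to1$ in probability. The variable $Z=\psi_n+2\alpha_n$ is an average of $n$ i.i.d. terms bounded by a power of $\ln n$. Each term has mean $o(\alpha)$ and second moment
$$u^{-3}\alpha\int_0^1(K_1+2uK_0)^2e^{-2ut}\,dt\sim\frac{\alpha v^6}{3u^3}.$$
So $\sigma^2=\operatorname{Var}Z\sim\alpha v^6/(3nu^3)$, and $\sigma/\alpha\to0$.

By the Berry–Esseen theorem, for large $n$ we have $|Z|\ge\sigma/2$ and $0<\alpha_n\le2\alpha$ with probability at least $1/2$. On that event the error, even after truncation, is at least $\sigma/(4\alpha)$. The regret is therefore at least
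$$\int_0^{(\ln n)/4}\frac{\sigma^2}{32\alpha}\,dx\asymp\frac{v^6\ln n}{nu^3}\asymp\frac{(\ln n)^7(\ln\ln n)^2}{n}\cdot\frac{\ln\ln n}{(\ln\ln\ln n)^6}.$$
The last factor tends to infinity, so this estimator does not satisfy (2).

## 5 Proofs

**Proof of Lemma 3.1.** We first recall the unweighted inequality: for every bounded interval $U$ and $p\in\mathcal P_m$,
$$\int_Up'^2\,dx\le m^4|U|^{-2}\int_Up^2\,dx. \tag{5}$$
The Legendre polynomials satisfy $\int_{-1}^1P_k'^2=[P_kP_k']_{-1}^1=k(k+1)$. So the derivatives of the orthonormal polynomials $\sqrt{2k+1}\,P_k(2x-1)$ on $[0,1]$ have squared norms $2k(k+1)(2k+1)$. Their sum over $k<m$ is $m^4-m^2$. The Cauchy–Schwarz inequality and rescaling give (5).

For $t>0$, let $U_t$ be the union of the intervals $W_x$ over all $x\in I$ with $h(x)>t$. Then
$$I\cap\{h>t\}\subset U_t\subset J\cap\{h>\kappa t\},$$
and each component of $U_t$ is an interval of length at least $\ell$. Applying (5) to each component gives
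$$\int_{I\cap\{h>t\}}p'^2\,dx\le m^4\ell^{-2}\int_{J\cap\{h>\kappa t\}}p^2\,dx .$$
Integrate over $t\in(0,\infty)$. ∎

**Proof of Lemma 3.2.** We have $|g^{(k)}|\le\tau^kg$ for every $k$. The case $k=1$ gives $\sup_Jg\le e^\Lambda\inf_Jg$. Let $q\in\mathcal P_m$ be the Taylor polynomial of $g$ at a point of $J$. Then on $J$
$$\frac{|g-q|+|g'-q'|}{\sup_Jg}\le\frac{(m+1)\Lambda^m}{m!}\le\frac{(2\Lambda)^m}{m!}\le\frac{e^{2\Lambda^2}}{\sqrt{m!}}\le\frac{e^{2\Lambda^2}}{\sqrt n}.\qquad∎$$

**Proof of Lemma 3.3.** Write $\alpha=\alpha_G$ and $A=\sup_J\alpha$, and take $q$ from (4). Since $\alpha h$ is a probability density,
$$\|\alpha-q\|_J^2+\|\alpha'-q'\|_J^2\le\frac{B^2}n\int_J\alpha^2h\,dx\le\frac{B^2A}n. \tag{6}$$

We have $E\hat a_i=\int_Je_i\alpha h$. So $E\hat p$ is the orthogonal projection of $\alpha$ onto $\mathcal P_m$, and $\|E\hat p-q\|_J\le\|\alpha-q\|_J$. Also $\operatorname{Var}\hat a_i\le n^{-1}\int_Je_i^2\alpha h\le A/n$. Therefore
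$$E\|\hat p-q\|_J^2\le(B^2+m)A/n .$$
Apply the assumed Markov inequality to the polynomial $\hat p-q$, and then use (6). This gives
$$E\|\hat p-\alpha\|_I^2+E\|\hat p'-\alpha'\|_I^2\le Cm^5A/n. \tag{7}$$

Truncation moves the ratio in (3) toward $\phi_G$. Hence, at every point of $I$,
$$|\hat p|\,|\phi_n-\phi_G|\le|\hat p'-\phi_G\hat p|\le|\hat p'-\alpha'|+T|\hat p-\alpha|,$$
where we used $\alpha'=\phi_G\alpha$. Since $\alpha\le|\hat p|+|\hat p-\alpha|$ and $|\phi_n-\phi_G|\le2T$,
$$\alpha\,|\phi_n-\phi_G|\le|\hat p'-\alpha'|+3T|\hat p-\alpha| .$$
Square this, multiply by $h/\alpha\le Bh/A$, integrate over $I$ and take expectations. By (7), $D(I)\le Cm^5/n$. ∎

This completes the proof of Theorem 3.1. It remains to treat the two situations that the original argument does not cover.

**Proof of Theorem 3.2(i).** Condition (H) was used only to obtain the Markov inequality, and the proof of Lemma 3.1 still bounds $\|p'\|_{I\setminus K}^2$. Choose $\delta\in(0,1]$ so that $K+[-\delta,\delta]\subset(a,b)$. On this compact set $h$ is bounded away from zero.

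For $x\in I\cap K$, expand $p$ in Legendre polynomials on $[x-\delta,x+\delta]\subset J$. Since $|P_k'(0)|=k|P_{k-1}(0)|\le k$, the Cauchy–Schwarz inequality gives
$$p'(x)^2\le\frac1{2\delta^3}\sum_{k<m}(2k+1)k^2\int_{x-\delta}^{x+\delta}p^2\,dy\le Cm^4\|p\|_J^2 .$$
As $h$ is integrable over $K$, we get $\|p'\|_{I\cap K}^2\le Cm^4\|p\|_J^2$. So Lemma 3.3 applies to every unit cell, and the proof of Theorem 3.1 goes through. ∎

**Proof of Theorem 3.2(ii).** We may assume that $n$ is large. Put $L=\lceil\ln n\rceil$, and keep the unit cells in $[-L,L)$. By the preceding proof, they contribute at most $CLm^5/n$. We treat $x\ge L$. The left tail in Case I follows by reflection.

To define the estimator there, replace $\theta$ by $\theta-\theta_2$ and $h$ by $e^{\theta_2x}h$, and add $\theta_2$ back at the end. This preserves the regret, and it preserves (H) with a smaller $\kappa$. So we may assume $\theta_2=0$. Then $\int h<\infty$ and $\alpha=\alpha_G$ is nonincreasing. Also $c$ is bounded on $[\theta_1,0]$, being continuous by dominated convergence.

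Let $x_k=L(1+1/L)^k$, and let $N=O(L^2)$ be the first index with $x_N\ge n$. Use (3) on the cells $I=[x_k,x_{k+1})$ for $0\le k<N$, and put $\phi_n=0$ on $[x_N,\infty)$. On this last set,
$$\phi_G^2\alpha\le\int\theta^2c(\theta)e^{\theta x}\,dG\le C/x^2,$$
so it contributes at most $C/n^2$.

Now fix a cell. If $\alpha(x_k)\le1/n$, then $D(I)\le Cn^{-1}\int h\le C/n$. Suppose instead that $\alpha(x_k)>1/n$. Put $\tau=4L/x_k$ and write $\alpha=g+r$, where $g$ comes from $\theta\in[-\tau,0]$ and $r$ from $\theta<-\tau$. On $J$ we have $x\ge x_k/2$, so
$$r+|r'|\le Ce^{-2L}\le C/n^2 .$$
In particular $g(x_k)\ge1/(2n)$.

Since $\tau\le4$ and $|J|\le3x_k/L$, Lemma 3.2 applies to $g$ with $\Lambda=12$. It follows that $g\ge1/(Cn)$ on $J$, and hence $r+|r'|\le Cg/n$ there. So $\alpha$ is $C$-regular on $J$, with the same polynomial $q$ as $g$. For large $n$ the cell lies outside $K$, so Lemmas 3.1 and 3.3 give $D(I)\le Cm^5/n$. Summing over the cells gives $O(L^2m^5/n)$. ∎

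## 6 Summary and Discussion

The rates (2) follow from Taylor's formula, the variance of an orthogonal projection, and Markov's inequality integrated over the level sets of $h$. The simplification comes from measuring the error in $L^2(h)$ on a cell, rather than at each point. A single estimate then controls both $\alpha_G$ and $\alpha_G'$, and the unknown size $A$ of $\alpha_G$ on the cell cancels.

The closest earlier work is Gupta and Li (2001). We keep their ideas of a degree that grows with $n$ and of a truncated ratio. The following parts of their proof are no longer needed:

- the two kernel sequences and the determinants that identify them;
- the bandwidth and the separate definition of the estimator in each case;
- the separate bias and variance bounds for numerator and denominator;
- the ratio lemma adapted from Singh (1979), with its fractional exponent $r$;
- the three-case bound on $\int f_G^{1-r}$ and the choice of $r$.

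According to Polyanskiy and Wu (2021), the journal paper of Li, Gupta and Liese (2005) also uses polynomial kernels of growing degree, and obtains $n^{-1}(\ln n)^8$ for bounded normal means. We know of no other proof at this level of generality.

Several ingredients come from elsewhere. Projection estimates of a density are due to Čencov (1962), and Walter and Hamedani (1991) used orthogonal polynomials in empirical Bayes problems. Inequality (5) is classical; see Hille, Szegő and Tamarkin (1937). Kosov (2026) integrates over level sets to prove Markov inequalities for unimodal densities, and Lemma 3.1 is a local variant of that argument. Section 2 is Le Cam's two-point method, and Polyanskiy and Wu (2021) remark that a parametric family of priors suffices for it.

For the normal family, Chen and Wu (2026) control the regret by polynomial approximation and a weighted Bernstein inequality, and Lemma 3.3 follows the same pattern. Their route passes through Hellinger rates and entropy bounds, and their Bernstein inequality uses the Gaussian form of the weight. It yields the exact minimax rate $n^{-1}(\ln n/\ln\ln n)^2$ for that family, matching the lower bound of Polyanskiy and Wu. Our bound is weaker for the normal family, and we do not claim that its logarithmic factors are optimal for any other.

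## References

[1] Čencov, N. N. (1962). Evaluation of an unknown distribution density from observations. *Soviet Math. Dokl.* **3**, 1559–1562.

[2] Chen, J. and Wu, Y. (2026). Sharp regret–Hellinger bounds and optimal rates for Gaussian empirical Bayes via polynomial approximation. arXiv:2605.02070.

[3] Gupta, S. S. and Li, J. (2001). Empirical Bayes estimation with kernel sequence method. Technical Report 01-11, Department of Statistics, Purdue University.

[4] Hille, E., Szegő, G. and Tamarkin, J. D. (1937). On some generalizations of a theorem of A. Markoff. *Duke Math. J.* **3**, 729–739.

[5] Kosov, E. (2026). Dimension-free Markov–Bernstein inequalities for product measures. arXiv:2606.13575.

[6] Li, J., Gupta, S. S. and Liese, F. (2005). Convergence rates of empirical Bayes estimation in exponential family. *J. Statist. Plann. Inference* **131**, 101–115.

[7] Lin, P.-E. (1975). Rates of convergence in empirical Bayes estimation problems: continuous case. *Ann. Statist.* **3**, 155–164.

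[8] Pensky, M. (1998). Empirical Bayes estimation based on wavelets. *Sankhyā A* **60**, 214–231.

[9] Polyanskiy, Y. and Wu, Y. (2021). Sharp regret bounds for empirical Bayes and compound decision problems. arXiv:2109.03943.

[10] Robbins, H. (1956). An empirical Bayes approach to statistics. *Proc. Third Berkeley Symp. Math. Statist. Probab.* **1**, 157–163.

[11] Singh, R. S. (1979). Empirical Bayes estimation in Lebesgue-exponential families with rates near the best possible rate. *Ann. Statist.* **7**, 890–902.

[12] Walter, G. G. and Hamedani, G. G. (1991). Bayes empirical Bayes estimation for natural exponential families with quadratic variance functions. *Ann. Statist.* **19**, 1191–1224.
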